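# No Black-Box Hardness of Privacy for Small Query Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Kowalczyk, Malkin, Ullman and Zhandry (TCC 2016) used indistinguishability obfuscation to construct a fixed family of $\mathrm{poly}(n)$ statistical queries that no efficient differentially private algorithm answers on datasets of $n$ rows. For exponentially large families, hardness was later obtained from one-way functions alone.

We show that for polynomially large families, no fully black-box proof can start from one-way functions, or even from public-key encryption. This applies to every construction with rows and queries of size $\mathrm{poly}(\lambda,\log n)$ and a $\mathrm{poly}(\lambda,n)$-time reduction, provided it remains valid for $n$ quasi-polynomial in the security parameter $\lambda$. The same barrier applies to weak traitor tracing with logarithmic-length ciphertexts.

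To prove this, we give a private and accurate algorithm for every fixed family of queries with access to a random oracle. The algorithm is inefficient, but its output does not help to invert the oracle. The dataset may depend on the oracle arbitrarily.

## 1 Introduction

A dataset $D\in X^n$ holds one row for each of $n$ people. A *statistical query* asks for the fraction of rows that satisfy a predicate. A *sanitizer* for a family $Q$ releases approximate answers to all of $Q$, and we want it to be differentially private [DMNS06]. Blum, Ligett and Roth [BLR13] showed that $\mathrm{poly}(\log|X|,\log|Q|)$ rows suffice, but their sanitizer searches through the data universe $X$.

Cryptography explains why this search is hard to avoid. Dwork et al. [DNR+09] derived hardness from traitor tracing. When both $X$ and $Q$ are exponentially large, hardness follows from obfuscation [BZ14], from learning with errors [GKW18], and even from one-way functions [KMUW18].

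The most basic case is a fixed, polynomially long list of queries, whose answers can simply be published as a table. Kowalczyk, Malkin, Ullman and Zhandry [KMUZ16] proved that this case is also hard, with $|Q|=\tilde O(n^7)$ and rows of length $\mathrm{poly}(\lambda,\log n)$. They needed only a traitor-tracing scheme with very weak security, but they built it from obfuscation.

It is natural to expect that obfuscation can be removed here too. One-way functions already give hardness for polynomially many queries if the queries are part of the input [Ull13], or if the output must be a synthetic dataset [DNR+09, UV11]. We show that this expectation fails for black-box proofs.

### 1.1 Our Results

A *fully black-box* hardness proof [RTV04] consists of a family $Q$ of circuits with gates for a function $f$, together with a reduction. For every $f$, and every private and accurate sanitizer $A$ for $Q^f$, the reduction must invert $f$ using $f$ and $A$ as oracles. Each call to $A$ returns a fresh sample.

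**Theorem 1.1 (Separation from one-way functions).** *There is a constant $C$ such that the following holds. Let $s\ge\lambda\ge2$. Let $Q$ consist of $k\le2^s$ oracle circuits of size at most $s$, on rows of at most $s$ bits, and let $n\ge s^{C\log s}$. For every algorithm $\mathsf{Red}$ making $q\ge1$ oracle calls, there are a function $f$ and a sanitizer $A$ such that:*

1. *$A$ is $(1/s,0)$-differentially private.*
2. *On every dataset of $n$ rows, $A$ answers all of $Q^f$ within $\pm1/s$, except with probability $2^{-s}$.*
3. *$\mathsf{Red}^{f,A}$ inverts $f$ on a random $\lambda$-bit input with probability at most $q\,(sk)^{C\log s}\,2^{-\lambda/3}$.*

**Theorem 1.2 (Separation from public-key encryption).** *The same holds with a public-key encryption scheme in place of $f$. A reduction running in time $q$ guesses a random bit encrypted at security parameter $\lambda$ with probability at most $\frac12+(qn)^C(sk)^{C\log s}\,2^{-\lambda/3}$.*

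Call a construction *succinct* if, for all $n\le2^{\log^3\lambda}$, its rows and queries have size $\mathrm{poly}(\lambda,\log n)$, and its reduction has running time and inverse advantage $\mathrm{poly}(\lambda,n)$. This is how the parameters of [KMUZ16] scale. Taking $n=\lambda^{\Theta(\log\lambda)}$ gives the following.

**Corollary 1.3.** *There is no succinct, fully black-box proof of hardness for a fixed family of $\mathrm{poly}(\lambda,n)$ queries from one-way functions or from public-key encryption.*

Theorem 4.1 of [KMUZ16] uses a sanitizer as a black box to attack weak traitor tracing, with one row per key and one query per ciphertext. So the corollary also excludes succinct, fully black-box constructions of that primitive with $O(\log n+\log\lambda)$-bit ciphertexts.

**On the scope of the results.** Our sanitizer is inefficient, so the theorems limit proofs and do not provide an algorithm. They do not cover constructions that use the code of the primitive. They also need $n\ge s^{C\log s}$. Thus a black-box hard family must have $s\ge2^{\Omega(\sqrt{\log n})}$, but we do not exclude one that works only while $n$ is polynomial in $s$.

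### 1.2 Techniques

Known sanitizers can invert $f$. Their search may find a row that contains a preimage, and the released answers may spell it out. Restricting a sanitizer to oracle points that the data already touches prevents this. However, it can violate privacy, because only one row may know a given point.

There is no conflict at a *popular* point, which can be found from many disjoint subsamples. There is also none at a point that the sanitizer uses with tiny probability. The difficulty lies between these extremes. Rows may share secrets in groups of every size, and each row may belong to groups at all scales.

We therefore replace the rows by a distribution over short programs that compute the right answers and whose unpopular oracle calls are spread thinly. We build it by repeated halving. Given a distribution $\Pi$, we use samples from it to construct an imitation. The imitation may concentrate its unpopular calls only on a declared set $N$, and may use $N$ only as often as $\Pi$ does. Any point that is declared often thereby becomes popular. So whatever the imitation loses on $N$, the original gains, and their equal mixture has half as many troublesome calls as $\Pi$.

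Each halving costs a factor $\mathrm{poly}(s)$ in rows, and $O(\log s)$ halvings suffice. We then select such a distribution by strongly convex optimization. The optimum is stable both under resampling the data and under changing one unpopular oracle value. The first property gives privacy, and the second keeps $f$ one-way.

### 1.3 Related Work

The closest result is by Tang and Zhang [TZ17]. They use differential privacy to prove random-oracle lower bounds for traitor tracing when the keys are generated without access to the oracle. Their bounds are polynomial and allow long ciphertexts. Our setting allows keys that depend on the oracle, such as keys containing encryptions or signatures, and this dependence is the main obstacle.

We borrow several standard ideas:

- Learning frequently used oracle points goes back to [IR89, BM09].
- Absorbing oracle-dependent advice by fixing a few points is presampling [Unr07].
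- Separations through an inefficient but harmless oracle appear in [Sim98, BDV17].
- Reweighting the queries follows [DRV10].
- The last step combines the stability of regularized minimization [BE02, SSSS10] with the passage from correlated sampling to privacy [GKM21, BGH+23].
- Appendix A removes decryption calls in the manner of [CKP15, GMM17].

## 2 Preliminaries

### 2.1 Differentially Private Sanitizers

A randomized algorithm $A$ is *$(\varepsilon,0)$-differentially private* if $\Pr[A(D)\in Y]\le e^\varepsilon\Pr[A(D')\in Y]$ for all events $Y$ and all $D,D'$ that differ in one row.

For predicates $q_1,\dots,q_k$, write $q_j(D)=\frac1n\sum_iq_j(D_i)$. A sanitizer is *$(\alpha,\beta)$-accurate* if, on every $D$, it outputs all $k$ of these values within $\pm\alpha$ with probability at least $1-\beta$.

### 2.2 Queries with Oracle Access

We reserve *query* for statistical queries. An oracle is *called* at a *point*. Let $Z$ be the set of strings of length at most $s$. A *random oracle* $O$ assigns independent values, not necessarily uniform, of at most $s$ bits to the points of $Z$.

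A family is *$s$-bounded* if $X\subseteq\{0,1\}^s$, it has $k\le2^s$ queries, and each $q_j^O(x)$ is computed deterministically with at most $s$ calls. The family is fixed before $O$ is drawn.

### 2.3 Notational Conventions

We assume that $s$ exceeds a large absolute constant, and set
$$t=s^7,\qquad \zeta=t^{-4},\qquad S=s/\zeta^2,\qquad \xi=\zeta/(St),\qquad m=s^2/\xi .$$

We use Hoeffding's inequality in its martingale form. For $p$ variables in $[0,1]$, the average exceeds the average of the conditional means by more than $\zeta$ with probability at most $e^{-2\zeta^2p}$. The same bound holds for the lower tail.

## 3 Separations from Insensitive Sanitizers

**Definition 3.1.** A sanitizer $A$ is *$(\Gamma,\gamma)$-insensitive* if, for every $O$ and $D$, there are numbers $p_{O,D}(z)\ge0$ with $\sum_zp_{O,D}(z)\le\Gamma$ and the following property. Whenever $O'$ differs from $O$ only at $z$, the statistical distance between $A^O(D)$ and $A^{O'}(D)$ is at most $p_{O,D}(z)+\gamma$.

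An insensitive sanitizer may read the entire oracle. Sections 4 to 6 prove our main technical result.

**Theorem 3.2.** *For every $s$-bounded family, every $\gamma\in(0,1)$ and every $n\ge s^{O(\log s)}$, there is a sanitizer $A$ such that:*

1. *$A^O$ is $(1/s,0)$-differentially private for every $O$.*
2. *With probability at least $1-2^{-s}$ over $O$, the sanitizer $A^O$ is $(1/s,2^{-s})$-accurate.*
3. *$A$ is $\big((sk)^{O(\log s)}/\gamma^2,\ \gamma\big)$-insensitive.*

**Lemma 3.3.** *Let $A$ be $(\Gamma,\gamma)$-insensitive, with $\Gamma\ge1$. Let $(O,O',z,a)$ be jointly distributed so that $O$ and $O'$ differ only at $z$, and $z$ has min-entropy at least $\lambda$ given any value of $(O',a)$. Consider an algorithm with input $a$ that makes $q$ calls. Its executions with $(O,A^O)$ and with $(O',A^{O'})$ can be coupled to agree except with probability $q(\Gamma2^{-\lambda}+\gamma)$.*

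*Proof.* Couple the answers optimally, one call at a time. An oracle call causes disagreement only if it is at $z$. A sanitizer call on $D$ causes disagreement with probability at most $p_{O',D}(z)+\gamma$. Sum these bounds along the execution with $O'$. Given $(O',a)$, that execution is independent of $z$, so each term has expectation at most $\Gamma2^{-\lambda}+\gamma$. ∎

*Proof of Theorem 1.1.* Let $f$ be a uniformly random length-tripling function. Apply Theorem 3.2 with parameter $3s$ and $\gamma=2^{-\lambda/3}$.

Draw $z\in\{0,1\}^\lambda$, put $a=f(z)$, and obtain $f'$ by resampling the value at $z$. Then $z$ is independent of $(f',a)$, so the reduction run with $f'$ outputs $z$ with probability at most $2^{-\lambda}$. The string $a$ has another preimage under $f$ with probability at most $2^{-2\lambda}$. By Lemma 3.3, the inversion probability averaged over $f$ is at most $q(sk)^{O(\log s)}2^{-\lambda/3}$.

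The sanitizer is accurate with probability at least $1/2$ over $f$. So some $f$ makes it accurate and has at most twice the average inversion probability. ∎

Theorem 1.2 is proved in Appendix A.

## 4 Real and Simulated Runs

### 4.1 Programs and Costs

A *program* $h$ consists of $s^6$ elements of $X$ and a *patch*, which is a table of arbitrary values at some points of $Z$. On input $j$, it evaluates $q_j$ on each of its elements and outputs the average, $h(j)$. Calls at patched points are answered from the patch. The other calls go to the oracle, and their points form the *read set*, which has size at most $t$.

Let $\mathcal H(M)$ be the set of programs with at most $M$ patched points. Then $\log_2|\mathcal H(M)|\le t+O(sM)$.

A *base program* consists of $s^6$ independent uniform rows of $D$ and no patch. By Hoeffding's inequality, it answers every query within $s^{-2}$ except with probability $2^{-s}$.

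A *cost for query $j$* is a $[0,1]$-valued function $\varphi$ of the output and the read set on input $j$ that is nondecreasing in the read set. For a distribution $G$ on programs, define:

- $G[\varphi]$, the expected cost with the real oracle $O$;
- $G_j(U)$, the expected number of points of $U$ read on input $j$.

Thus $G_j$ is a measure on $Z$ of total mass at most $t$. For $V\subseteq Z$, let $G^V[\varphi]$ and $G^V_j(U)$ denote the same expectations for a *simulated* run, whose oracle agrees with $O$ on $V$ and is freshly drawn elsewhere. They depend on $O$ only through its values on $V$.

An *explorer* is a deterministic algorithm that takes an input $\omega\in\{0,1\}^a$, calls $O$ adaptively on some set $V$, and produces an output. For fixed $\omega$, conditioning on the explorer's view leaves the oracle outside $V$ freshly distributed. The next two lemmas hold for all $\omega$ at once, so $\omega$ may later be chosen depending on $O$.

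### 4.2 From Real Runs to Simulated Runs

**Lemma 4.1.** *Fix an explorer that outputs $3k$ costs. Let $K=\lceil\log_2|\mathcal H(M)|\rceil$ and $M'=M+St(a+SK+2s)$. With probability at least $1-2^{-2s}$ over $O$, the following holds for every $\omega$.*

*Let $\Pi$ be any distribution on $\mathcal H(M)$ with $\Pi_j(z)\le\xi$ for all $j$ and all $z\notin V$. Then some distribution $G$ on $\mathcal H(M')$ satisfies*
$$G^V[\varphi]\le\Pi[\varphi]+4\zeta$$
*for all $3k$ costs.*

*Proof.* Fix $\omega$ and programs $h_1,\dots,h_S\in\mathcal H(M)$. Let $V'\supseteq V$. Say that $h_i$ *collides* on query $j$ if its real run reads a point outside $V'$ that one of $h_1,\dots,h_{i-1}$ also reads on query $j$. Call a cost $\varphi$ for query $j$ a *mistake at $V'$* if
$$\frac1S\sum_i\max\{h_i[\varphi],\ \mathbf 1[h_i\text{ collides}]\}<\frac1S\sum_ih_i^{V'}[\varphi]-\zeta .$$

Suppose the oracle is fresh outside $V'$, and reveal the runs in order. To simulate the $i$th run, resample the points outside $V'$ that earlier runs read. The simulated run equals the real one unless $h_i$ collides. So the $i$th maximum has conditional mean at least $h_i^{V'}[\varphi]$. Hence a given cost is a mistake with probability at most $e^{-2\zeta^2S}=e^{-2s}$.

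Start with $V'=V$. While there is a mistake, add to $V'$ all points that the $S$ programs read on its query.

For any prescribed sequence of $u$ costs, these updates are an adaptive sequence of oracle calls. The oracle therefore stays fresh outside $V'$, and each update reveals whether its cost was a mistake. So the process lasts $u$ steps with probability at most $(3ke^{-2s})^u\le2^{-u}$. Take $u=a+SK+2s$ and a union bound over $\omega$ and the programs. Except with probability $2^{-2s}$, the process always stops with $|V'\setminus V|\le Stu$.

Now fix such an $O$, together with $\omega$ and $\Pi$. Draw $h_1,\dots,h_S$ independently from $\Pi$. On each query, each program collides outside $V$ with conditional probability at most $St\xi=\zeta$. Since $4ke^{-2s}<1$, some outcome has both of these properties:

- On every query, at most $2\zeta S$ programs collide outside $V$.
- Every cost has empirical mean at most $\Pi[\varphi]+\zeta$.

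Run the process on this outcome. Enlarging $V$ creates no collisions, so when the process stops,
$$\frac1S\sum_ih_i^{V'}[\varphi]\le\Pi[\varphi]+4\zeta .$$

Extend the patch of each $h_i$ by the real values at the points of $V'\setminus V$ that it does not already patch. The extended program, simulated given $V$, behaves like $h_i$ simulated given $V'$, except that it reads fewer points. Costs are nondecreasing in the read set, so the uniform distribution on the extended programs is the required $G$. ∎

### 4.3 From Simulated Runs to Real Runs

**Lemma 4.2.** *Fix an explorer that outputs a distribution $G$ on programs and at most $2^b$ costs. Let $T'\ge t(a+b+3s)/\zeta^2$, and put*
$$e_j=\max\{G_j^V(U):U\subseteq Z\setminus V,\ |U|\le T'\}.$$
*With probability at least $1-2^{-2s}$ over $O$, for every $\omega$, each listed cost $\varphi$ for query $j$ satisfies*
$$G[\varphi]\le G^V[\varphi]+e_j+2\zeta .$$

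*Proof.* Fix $\omega$, the explorer's view and $\varphi$. Draw $p=(a+b+3s)/\zeta^2$ independent programs from $G$, and run them in order with the real oracle.

The earlier runs read at most $T'$ points outside $V$. Resampling those points turns the next run into a simulated run, and the two differ only if the simulated run reads one of them. So each real cost has conditional mean at most $G^V[\varphi]+e_j$. The sample mean exceeds $G^V[\varphi]+e_j+\zeta$ with probability at most $e^{-2\zeta^2p}$, over both the oracle and the programs.

For any fixed oracle that violates the conclusion, the sample mean exceeds this value with probability at least $1/2$. Such oracles therefore have probability at most $2e^{-2\zeta^2p}$. A union bound over the $2^{a+b}$ choices completes the proof. ∎

## 5 Programs Whose Reads Are Popular or Spread Out

A *finder* is a randomized algorithm that draws independent uniform rows of $D$, calls the oracle, and outputs a program. For fixed $O$ and $D$, a point is *popular* if the finder calls it with probability at least $\zeta$.

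**Theorem 5.1.** *For every integer $T\ge1$ there is a finder that draws $s^{O(\log s)}$ rows, makes $T(sk)^{O(\log s)}$ calls, and outputs a program from a class $\mathcal H$ with $\log|\mathcal H|=s^{O(\log s)}$. The bound on rows and the class $\mathcal H$ do not depend on $T$.*

*With probability at least $1-2^{-s}$ over $O$, for every $D$, its output distribution $\Pi$ and its set $P$ of popular points satisfy, for every $j$:*

1. $\Pr_{h\sim\Pi}\big[|h(j)-q_j(D)|>1/(2s)\big]\le1/500$.
2. $\Pi_j(U\setminus P)\le1/500$ *whenever* $|U|\le T$.

### 5.1 Construction

Let $g=\lceil\log_2(1000t)\rceil$. We define finders $F_0,\dots,F_g$, where $F_r$ outputs a program in $\mathcal H(M_r)$. Put
$$\alpha_r=\frac{2r+1}{s^2},\qquad\beta_r=\frac{r+1}t,\qquad\nu_r=\frac t{2^r}+\frac rt .$$
The integers $M_r$, $T_r$ and $T'_r$ are set below. The finder $F_0$ outputs a base program.

We use the exponential weights algorithm [CL06, Theorem 2.2]. It receives $S$ vectors in $[0,t]^k$ and chooses a probability vector $w$ before seeing each. It guarantees that the average of every coordinate is at most the average weighted value plus $t\sqrt{(\ln k)/S}\le t\zeta$.

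**The finder $F_{r+1}$.** Each recursive run uses fresh rows and coins, and keeps its own record of calls.

1. Draw a base program and evaluate it on all queries, obtaining $b_1,\dots,b_k$. Let $\mathrm{err}_j$ be the cost $\mathbf 1[|h(j)-b_j|>\alpha_r+s^{-2}]$.
2. Run $F_r$ $m$ times. Let $E$ be the set of points called in at least $\zeta m/2$ of these runs. Set $N=\emptyset$.
3. Perform $S$ batches of $S$ rounds. Exponential weights chooses one vector $w$ per batch. In each round:
   - **(a)** Run $F_r$ $m$ times and evaluate the resulting programs on all queries. Let $\tau_j$ be the average number of points of $N$ that they read on query $j$.
   - **(b)** Let $V$ be the set of all points called so far, including those called in recursive runs. Let $\mathcal K$ be the set of distributions $G$ on $\mathcal H(M_{r+1})$ such that, for all $j$,
   $$G^V[\mathrm{err}_j]\le\beta_r+4\zeta,\qquad G_j^V(N)\le\tau_j+5t\zeta .$$
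   - **(c)** Define
   $$x_j(G)=\max\{G_j^V(U):U\subseteq Z\setminus(N\cup E),\ |U|\le T'_r\}.$$
   The round's *imitation* is a minimizer $G\in\mathcal K$ of $\sum_jw_jx_j(G)$.
   - **(d)** Compute the set $N'$ of Claim 5.2, call the oracle on it, and add it to $N$.

   After each batch, give exponential weights the batch average of the vectors $(x_j(G))_j$.
4. With probability $1/2$, output the result of a fresh run of $F_r$. Otherwise choose a uniformly random round and output a sample from its imitation.

Ties are broken by a fixed rule. If $\mathcal K$ is empty, use a fixed imitation and $N'=\emptyset$. Note that $N\cup E\subseteq V$ in step (b).

**Claim 5.2.** *If $\mathcal K$ is nonempty, there is a set $N'\subseteq Z\setminus(N\cup E)$ of size at most $kT'_r/\zeta$ such that the imitation $G$ satisfies, for every $G'\in\mathcal K$,*
$$\sum_jw_jx_j(G)\le\sum_jw_j\,(G')^V_j(N')+t\zeta .$$

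*Proof.* Consider the game in which one player picks $G'\in\mathcal K$, the other picks sets $U_1,\dots,U_k$ as in (c), and the payoff is $\sum_jw_j(G')_j^V(U_j)$. Its value is $\sum_jw_jx_j(G)$. By the minimax theorem, some distribution on $(U_j)_j$ achieves at least this value against every $G'$.

Let $N'$ consist of the points that lie in $U_j$ with probability at least $\zeta$ for some $j$. There are at most $kT'_r/\zeta$ of them, and the remaining points contribute at most $t\zeta$ to the payoff. ∎

#### Parameters

The *trace* of an execution lists its random choices, including those of its recursive runs. These choices are rows, coin flips, round indices and sampled programs. Given a trace, the execution can be replayed deterministically with oracle access and without $D$. So replaying $F_{r+1}$ up to a specified round, and stopping just before it calls $N'$, is an explorer.

Let $a_r$ be the input length of this explorer. Set $M_0=0$, and let $M_{r+1}$ be the value $M'$ from Lemma 4.1 with $M=M_r$ and $a=a_r$.

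Before step 4, the finder $F_{r+1}$ makes $\mathrm{poly}(s)$ runs of $F_r$ and samples no program from its own imitations. So $a_r$ is at most $\mathrm{poly}(s)$ times the trace length of $F_r$, and does not depend on $M_{r+1}$. By induction, the trace lengths, the patch sizes and the numbers of rows are all $s^{O(r+1)}$, independently of $T$.

Next set $T_g=T$ and, going downward,
$$T'_r=\frac{t\,(a_r+4sT_{r+1}+3s)}{\zeta^2},\qquad T_r=T_{r+1}+\frac{S^2kT'_r}{\zeta^2}.$$
Then $T_0\le T(sk)^{O(\log s)}$, and the same bound holds for the number of oracle calls.

### 5.2 Proof of Theorem 5.1

At each level, apply both lemmas of Section 4 to the replaying explorer.

- In Lemma 4.1, use three costs for each $j$: $\mathrm{err}_j$, the number of reads in $N$ divided by $t$, and the number of reads in $N'$ divided by $t$.
- In Lemma 4.2, use the round's imitation. Take the first two of these costs and, for every $U$ with $|U|\le T_{r+1}$, the number of reads in $U\setminus(N\cup E)$ divided by $t$. There are at most $2^{4sT_{r+1}}$ such costs.

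All the conclusions hold except with probability $2g\cdot2^{-2s}\le2^{-s}$ over $O$. Fix such an $O$ and any dataset $D$.

Let $\Pi^{(r)}$ and $P_r$ be the output distribution and the popular set of $F_r$. We prove by induction that, for every $j$,
$$\Pr_{h\sim\Pi^{(r)}}\big[|h(j)-q_j(D)|>\alpha_r\big]\le\beta_r,\tag{1}$$
$$\Pi^{(r)}_j(U\setminus P_r)\le\nu_r\quad\text{whenever }|U|\le T_r.\tag{2}$$
Both hold for $r=0$, and the case $r=g$ gives the theorem. Assume them for $r$, and write $\Pi=\Pi^{(r)}$.

#### Good executions

If $F_r$ calls a point with probability at least $\zeta/4$, then step 2 calls it with probability at least $1/2$. Such a point lies in $P_{r+1}$. In particular, $P_r\subseteq P_{r+1}$.

Call an execution of steps 1 to 3 *good* if:

- $|b_j-q_j(D)|\le s^{-2}$ for every $j$;
- $P_r\subseteq E\subseteq P_{r+1}$;
- in every round, $|\tau_j-\Pi_j(N)|\le t\zeta$ for every $j$;
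- in every round, $V$ contains every $z$ with $\max_j\Pi_j(z)>\xi$.

The second condition holds if every frequency in step 2 is within $\zeta/4$ of its expectation. For the third, note that the programs in step (a) are drawn after the current $N$ is fixed. For the fourth, each such point is missed with probability at most $e^{-\xi m}=e^{-s^2}$. Hoeffding's inequality and a union bound show that an execution is good with probability at least $1-\zeta$.

#### The imitations are spread out

Fix a round of a good execution. By (1), $\Pi[\mathrm{err}_j]\le\beta_r$. Lemma 4.1 therefore supplies a distribution $G'\in\mathcal K$ with $(G')_j^V(N')\le\Pi_j(N')+4t\zeta$ for every $j$. By Claim 5.2, the imitation satisfies
$$\sum_jw_jx_j(G)\le\sum_jw_j\Pi_j(N')+5t\zeta .$$

The sets $N'$ of different rounds are disjoint, and each $\Pi_j$ has mass at most $t$. Since $w$ is constant within a batch, the batch average of the left side is at most $t/S+5t\zeta\le6t\zeta$. The guarantee of exponential weights now gives, for every $j$,
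$$\operatorname*{avg}_{\text{rounds}}x_j(G)\le7t\zeta.\tag{3}$$

#### Passing to the real oracle

Since $N\cup E\subseteq V$, the quantity $e_j$ in Lemma 4.2 is at most $x_j(G)$. So in each round of a good execution, and for every $|U|\le T_{r+1}$,
$$\begin{aligned}
G[\mathrm{err}_j]&\le\beta_r+x_j(G)+6\zeta,\\
G_j(N)&\le\Pi_j(N)+t\,x_j(G)+8t\zeta,\\
G_j\big(U\setminus(N\cup E)\big)&\le(t+1)\,x_j(G)+2t\zeta .
\end{aligned}$$

Let $\bar G$ be the average imitation over rounds and executions, so that $\Pi^{(r+1)}=\frac12\Pi+\frac12\bar G$.

In a good execution, $\mathrm{err}_j=0$ implies error at most $\alpha_{r+1}$. By the first inequality and (3), a program from $\bar G$ exceeds this error with probability at most $\beta_r+O(t\zeta)\le\beta_{r+1}$. This proves (1) for $r+1$.

#### Halving the unpopular reads

Let $N_{\rm fin}$ be the final value of $N$, and define
$$U^*=\{z:\Pr[z\in N_{\rm fin}]\ge\zeta\}.$$
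The finder calls every point of $N_{\rm fin}$, so $U^*\subseteq P_{r+1}$. Also $|N_{\rm fin}|\le S^2kT'_r/\zeta$, so $|U^*|\le T_r-T_{r+1}$.

Fix $U$ with $|U|\le T_{r+1}$. In a good execution, $E\subseteq P_{r+1}$, so $U\setminus P_{r+1}$ is covered by $N$ and $U\setminus(N\cup E)$. Moreover $N_{\rm fin}$ avoids $E$, and hence avoids $P_r$. Executions that are not good contribute at most $t\zeta$ to $\bar G_j$. The last two inequalities above, together with (3), give
$$\begin{aligned}
\bar G_j(U\setminus P_{r+1})&\le\sum_{z\notin P_r}\Pi_j(z)\Pr[z\in N_{\rm fin}]+O(t^2\zeta)\\
&\le\Pi_j(U^*\setminus P_r)+O(t^2\zeta).
\end{aligned}$$

The sets $U\setminus P_{r+1}$ and $U^*\setminus P_r$ are disjoint. Their union avoids $P_r$ and has size at most $T_r$. Applying (2) to this union,
$$\Pi^{(r+1)}_j(U\setminus P_{r+1})\le\frac{\Pi_j(U\setminus P_{r+1})+\Pi_j(U^*\setminus P_r)}2+O(t^2\zeta)\le\frac{\nu_r}2+\frac1t\le\nu_{r+1}.$$
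This proves (2) for $r+1$ and completes the induction. ∎

## 6 An Insensitive Sanitizer

### 6.1 Construction

Let $F$ and $\mathcal H$ be as in Theorem 5.1, and put
$$K=\lceil\log_2|\mathcal H|\rceil,\qquad\eta=\frac1{100K},\qquad B=\Big(\frac{1000s}\eta\Big)^2,$$
$$\varepsilon'=\frac1{3s^2},\qquad v=\frac{8sK}{\varepsilon'},\qquad T=\Big\lceil\frac{2s^4v^2}{\eta\gamma^2}\Big\rceil .$$
This is not circular, because $\mathcal H$ does not depend on $T$.

We use *correlated sampling* [KT02, Hol09]. From one shared random source it produces a sample of every distribution on a finite set. The samples of $R$ and $R'$ differ with probability at most $\|R-R'\|_1$.

**A block.** Evaluate a base program on all queries, obtaining $b_1,\dots,b_k$, and run $F$ $m$ times. Let $W$ be the set of points called. For a distribution $R$ on $\mathcal H$, define the block's *loss* by
$$L(R)=\max_{j,\ U\subseteq Z\setminus W}\left\{\Pr_{h\sim R}\Big[|h(j)-b_j|>\tfrac3{4s}\ \text{ or $h$ reads a point of $U$ on query $j$}\Big]-\frac{|U|}T\right\}.$$
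Here the programs run with the real oracle. This is the only place where the sanitizer needs all of $O$. The loss is convex, takes values in $[0,1]$, and is $1$-Lipschitz in $\ell_1$.

**A vote.** Generate $B$ independent blocks. Let $\hat R$ minimize
$$\frac1B\sum_{i=1}^BL_i(R)-\eta H(R),$$
where $H$ is Shannon entropy in nats. The vote is an $s$-tuple of programs, obtained by correlated sampling from $\hat R^{\otimes s}$.

**An election.** Generate $v$ votes, using independent blocks and one shared source for correlated sampling. Choose a tuple from $\mathcal H^s$ with probability proportional to $\exp(\varepsilon'c/2)$, where $c$ is its number of votes. This is the exponential mechanism [MT07]. Answer each query with the median output of the winning programs.

**The sanitizer.** Hold $s$ independent elections and return the median of their answers to each query. This uses at most $n_0=s^{O(\log s)}$ rows, and we require $n\ge2n_0$. Draw all $n_0$ row indices in advance, with a fixed portion assigned to each vote. If any index occurs more than $3s$ times, abort and output zeros.

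### 6.2 Proof of Theorem 3.2

By Pinsker's inequality, $-\eta H$ is $\eta$-strongly convex in $\ell_1$. So if $\Phi$ is a convex function minus $\eta H$, with minimizer $R$, then
$$\Phi(R')-\Phi(R)\ge\frac\eta2\|R'-R\|_1^2.\tag{4}$$

#### Privacy

Fix the oracle, the row indices and all coins except those of the exponential mechanisms. Aborting does not depend on the data. If there is no abort, changing one row changes at most $3s$ votes. Changing one vote multiplies the probability of any outcome by at most $e^{\varepsilon'}$. The total privacy loss is at most $3s\varepsilon'=1/s$.

#### Accuracy

Fix an oracle satisfying Theorem 5.1 and a dataset $D$. The abort probability is at most $n(n_0/n)^{3s}\le n_02^{1-3s}\le2^{-s-1}$. We analyze the procedure without the abort.

With probability $1-o(1)$, a block has $P\subseteq W$ and $|b_j-q_j(D)|\le s^{-2}$ for all $j$. Sets with $|U|>T$ give negative terms in the loss, and smaller sets are covered by Theorem 5.1. Hence $\mathbb E\,L(\Pi)\le0.01$.

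Let $R^*$ minimize $\Phi(R)=\mathbb E\,L(R)-\eta H(R)$. Since $0\le\eta H\le0.01$, we have $\mathbb E\,L(R^*)\le0.02$. Taking $U=\emptyset$ shows that, for every $j$,
$$\Pr_{h\sim R^*}\big[|h(j)-q_j(D)|>1/s\big]\le0.03.\tag{5}$$

We next compare $\hat R$ with $R^*$. Replace one block by an independent copy, and let $\Delta$ be the $\ell_1$ distance by which $\hat R$ moves. Adding (4) for the two empirical objectives gives $\eta\Delta^2\le2\Delta/B$, so $\Delta\le2/(\eta B)$.

Exchanging a block with its copy shows that the expected loss of $\hat R$ on a fresh block exceeds its expected empirical loss by at most $2/(\eta B)$. The expected empirical minimum is at most $\Phi(R^*)$. Therefore $\mathbb E\,\Phi(\hat R)-\Phi(R^*)\le2/(\eta B)$, and (4) gives
$$\mathbb E\,\|\hat R-R^*\|_1\le\frac2{\eta\sqrt B}=\frac1{500s}.$$

In one election, let $\mathbf h^*$ be the correlated sample from $(R^*)^{\otimes s}$. There are three ways to fail.

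- More than a quarter of the votes differ from $\mathbf h^*$. Each vote differs with probability at most $1/500$, so Markov's inequality bounds this probability by $0.008$.
- The tuple $\mathbf h^*$ has at least three quarters of the votes but loses. This has probability at most $2^{sK}e^{-\varepsilon'v/4}\le0.001$.
- The median of $\mathbf h^*$ has error above $1/s$ on some query. By (5), this has probability at most $k2^s(0.03)^{s/2}\le0.7^s$.

So an election answers all queries within $1/s$ with probability at least $0.97$. At least half of the $s$ elections fail with probability at most $2^s(0.03)^{s/2}\le2^{-s-1}$. Adding the abort probability proves accuracy.

#### Insensitivity

Let $p_{O,D}(z)$ be the probability that $z$ is called while generating the blocks or evaluating the winning programs. These numbers sum to at most $T(sk)^{O(\log s)}=(sk)^{O(\log s)}/\gamma^2$.

Let $O'$ differ from $O$ only at $z$, and run both sanitizers with the same coins. If no block calls $z$, then every block has the same $W$ and $b$ in both executions, and $z\notin W$.

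Consider the event inside the loss for a set $U$ that contains $z$. It is the same event under $O$ and $O'$, because a program either reads $z$ under both oracles or has identical runs under them. Adding $z$ to any $U$ can only enlarge the event, and increases the penalty by at most $1/T$. Therefore, for every $R$,
$$|L^O(R)-L^{O'}(R)|\le1/T .$$

Adding (4) for the two objectives shows that each $\hat R$ moves by at most $\sqrt{2/(\eta T)}$. The sources for correlated sampling are independent of the blocks. So the probability that any of the $sv$ votes changes is at most
$$s^2v\sqrt{2/(\eta T)}\le\gamma .$$

If no vote changes, the winners agree, and their answers agree unless they read $z$. The two outputs thus differ with probability at most $p_{O,D}(z)+\gamma$. ∎

## References

- [BDV17] N. Bitansky, A. Degwekar, V. Vaikuntanathan. Structure vs. hardness through the obfuscation lens. CRYPTO 2017.
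- [BE02] O. Bousquet, A. Elisseeff. Stability and generalization. JMLR, 2002.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.
- [BLR13] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. J. ACM, 2013.
- [BM09] B. Barak, M. Mahmoody-Ghidary. Merkle puzzles are optimal. CRYPTO 2009.
- [BZ14] D. Boneh, M. Zhandry. Multiparty key exchange, efficient traitor tracing, and more from indistinguishability obfuscation. CRYPTO 2014.
- [CKP15] R. Canetti, Y. T. Kalai, O. Paneth. On obfuscation with random oracles. TCC 2015.
- [CL06] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
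- [DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.
- [DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
- [GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level differentially private learning via correlated sampling. NeurIPS 2021.
- [GKW18] R. Goyal, V. Koppula, B. Waters. Collusion resistant traitor tracing from learning with errors. STOC 2018.
- [GMM17] S. Garg, M. Mahmoody, A. Mohammed. Lower bounds on obfuscation from all-or-nothing encryption primitives. CRYPTO 2017.
- [Hol09] T. Holenstein. Parallel repetition: simplification and the no-signaling case. Theory of Computing, 2009.
- [IR89] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.
- [KMUW18] L. Kowalczyk, T. Malkin, J. Ullman, D. Wichs. Hardness of non-interactive differential privacy from one-way functions. CRYPTO 2018. ePrint 2017/1107.
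- [KMUZ16] L. Kowalczyk, T. Malkin, J. Ullman, M. Zhandry. Strong hardness of privacy from weak traitor tracing. TCC 2016-B. arXiv:1607.06141.
- [KT02] J. Kleinberg, É. Tardos. Approximation algorithms for classification problems with pairwise relationships. J. ACM, 2002.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [RTV04] O. Reingold, L. Trevisan, S. Vadhan. Notions of reducibility between cryptographic primitives. TCC 2004.
- [Sim98] D. Simon. Finding collisions on a one-way street. EUROCRYPT 1998.
- [SSSS10] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Learnability, stability and uniform convergence. JMLR, 2010.
- [TZ17] B. Tang, J. Zhang. Barriers to black-box constructions of traitor tracing systems. TCC 2017.
- [Ull13] J. Ullman. Answering $n^{2+o(1)}$ counting queries with differential privacy is hard. STOC 2013.
- [Unr07] D. Unruh. Random oracles and auxiliary input. CRYPTO 2007.
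- [UV11] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC 2011.

## A Public-Key Encryption

We prove Theorem 1.2. We may assume $ks\le2^\lambda$, since otherwise the bound is trivial.

### A.1 The Scheme

Let $f$ be a random length-tripling function on inputs of length at least $\lambda$. On shorter inputs, let $f(z)=z0^{2|z|}$. Then $f$ is injective except with probability $O(2^{-\lambda})$.

The oracle $\mathsf{Inv}(y,w)$ finds the first preimage $z$ of $y$. It returns $z$ if $z$ has the form $(1,c,b,\rho)$, where $c$ is a circuit with $f$-gates and $c^f(w)=1$. In every other case it returns $\bot$.

A secret key is a random $sk\in\{0,1\}^\lambda$, and its public key is $pk=f(0,sk)$. Let $c_{pk}(w)$ test whether $f(0,w)=pk$. A bit $b$ is encrypted as $f(1,c_{pk},b,\rho)$ for a random $\rho\in\{0,1\}^\lambda$, and decrypted with $\mathsf{Inv}$. Other security parameters use the same formulas. After increasing $s$ polynomially, we may assume that the queries are circuits with gates for $f$ and $\mathsf{Inv}$.

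### A.2 Removing Decryption Calls

Attach a list of points to each row, and evaluate a query using only $f$ as follows. First call $f$ on the list. From then on, remember every point at which $f$ is called during this evaluation. To answer $\mathsf{Inv}(y,w)$, look for a preimage among the remembered points and the inputs shorter than $\lambda$. If there is one, apply the definition of $\mathsf{Inv}$. Otherwise answer $\bot$.

To build the list, start with the empty list and compare this evaluation with the true one on every query. If some query has a discrepancy, take its first wrongly answered call. Add to the list the points remembered so far and the preimage returned by $\mathsf{Inv}$. Repeat at most $2s$ times.

If $f$ is injective, each discrepancy exhibits a point $z$ of length at least $\lambda$ that has not been called, and whose value equals a string determined by earlier calls. For a specified query, call position and $z$, this has conditional probability at most $2^{-3|z|}$. So a given row has $2s$ successive discrepancies of this kind with probability at most
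$$\Big(ks\sum_{\ell\ge\lambda}2^\ell2^{-3\ell}\Big)^{2s}\le2^{-2s}.$$
Except with probability $O(2^{-\lambda})$, every row therefore receives a list that makes all its evaluations correct.

On the extended rows, the new evaluations form a $\mathrm{poly}(s)$-bounded family that uses only $f$. Our sanitizer extends each row and applies Theorem 3.2 with $\gamma=2^{-\lambda/3}$. Rows are extended separately, so privacy is preserved. The extension costs $\mathrm{poly}(n,k,s)$ calls to $f$ and $\mathsf{Inv}$, which we charge to the reduction.

### A.3 Security

Keep the public key and the challenge ciphertext fixed, and change the oracle twice. All three oracles are injective except with probability $O(2^{-\lambda})$.

First resample $f$ at $(0,sk)$. The resulting oracle and $pk$ are independent of $sk$. Since $\mathsf{Inv}$ never returns this point, its answer changes only if the circuit it evaluates calls $f$ there. That circuit is no longer than the input to $\mathsf{Inv}$, so we can charge its calls to the reduction as well. The coupling of Lemma 3.3 now applies.

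Except with probability $2^{-\lambda}$, the key $pk$ now has no preimage, so $c_{pk}$ accepts nothing. Next resample $f$ at $(1,c_{pk},b,\rho)$. Again $\mathsf{Inv}$ never returns this point, and the resulting oracle and challenge are independent of $\rho$. The same coupling applies.

After both changes, the reduction's view is independent of $b$. Its average success probability in the original experiment is therefore at most
$$\tfrac12+\mathrm{poly}(q,n)\,(sk)^{O(\log s)}\,2^{-\lambda/3}.$$
The scheme is correct and the sanitizer is accurate except with probability $O(2^{-\lambda})$ over $f$. Some $f$ with both properties therefore satisfies the bound of Theorem 1.2. ∎
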